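# A Subexponential Approximation Scheme for Matchings with Cardinality Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching in a graph with edge prices is *α-robust* if, for every $k$, its $k$ most expensive edges have at least $\alpha$ times the price of a best matching with at most $k$ edges. Every graph has a $1/\sqrt2$-robust matching, but finding a most robust matching of a given graph is strongly NP-hard.

We give a randomized algorithm that, on any graph, finds a matching whose robustness is at least $1-\varepsilon$ times the maximum. Its running time is $2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}$ times a fixed polynomial in the input length. We also prove that, under the randomized Exponential Time Hypothesis, this factor cannot be replaced by $2^{o(\varepsilon^{-1/2})}$, even on bipartite graphs of maximum degree two. Under that hypothesis, the exponent is thus optimal up to logarithmic factors. The algorithm combines exact matching with linear programming, and Brouwer's fixed point theorem shows that the two parts fit together.

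## 1 Introduction

In the *maximum weight matching problem* we are given a graph $G=(V,E)$ with $n\ge1$ edges and a positive rational *price* $p_e$ for each edge, and we look for a matching $X$ that maximizes $p(X)=\sum_{e\in X}p_e$. The problem remains polynomially solvable when at most $k$ edges may be used. Let $O_k$ be an optimal matching under this bound, and write $o(k)=p(O_k)$.

Suppose that the matching must be chosen before $k$ is revealed. Let $p_{\le k}(X)$ be the total price of the $k$ most expensive edges of $X$, or $p(X)$ if $|X|<k$. The *robustness* of $X$ is
$$\alpha(X)=\min_{k\ge1}\frac{p_{\le k}(X)}{o(k)},$$
and $X$ is *α-robust* if $\alpha(X)\ge\alpha$. We write $\alpha^*$ for the largest robustness of a matching in the given instance. A matching that attains it is *max-robust*.

Hassin and Rubinstein [7] introduced this notion. They showed that a $1/\sqrt2$-robust matching can always be found in polynomial time, and that this constant is tight. Their guarantee was extended to matroid intersection by Fujita, Kobayashi, and Makino [4], and generalized to independence systems by Kakimura and Makino [9]. Matuschke, Skutella, and Soto [13] raised it to $1/\ln4$ for random matchings evaluated in expectation. Kobayashi and Takazawa [12] studied such mixed strategies for knapsack.

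Much less is known about finding the best solution of a given instance. Kakimura, Makino, and Seimi [10] gave a fully polynomial time approximation scheme (FPTAS) for max-robust knapsack solutions, and Kawase and Sumita [11] gave one for mixed knapsack strategies. The authors of [10] point out that matchings behave differently, since the max-robust matching problem is strongly NP-hard [4]. This excludes an FPTAS unless P = NP, but does not say how well the problem can be approximated. We know of no published ratio better than the $1/\sqrt2$ implied by [7].

In this paper, we give a randomized algorithm that finds a $(1-\varepsilon)\alpha^*$-robust matching in any graph, with probability at least $2/3$, in time
$$2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}\cdot\mathrm{poly}$$
(Theorem 5.2). Here and below, poly is a polynomial in the input length whose degree does not depend on $\varepsilon$. We also show that time $2^{o(\varepsilon^{-1/2})}\cdot\mathrm{poly}$ is impossible under the randomized Exponential Time Hypothesis (Theorem 2.1). So the square root in the exponent belongs to the problem and not to the method. The algorithm solves a more general problem: given any attainable lower bounds on all the values $p_{\le k}(X)$, it meets each of them up to an error of $\varepsilon\,o(k)$ (Theorem 5.1).

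The idea is as follows. By concavity, only $O(\varepsilon^{-1/2})$ cardinalities between consecutive powers of two need to be controlled. Small cardinalities can be handled by exact matching, and large ones by rounding a linear program. However, the two partial solutions compete for vertices, and no range of cardinalities can be given up to separate them. Guessing the most expensive edges, the usual remedy, takes too long.

We therefore prepare a small family of matchings that are good for the large cardinalities, one for each value of a short vector of statistics. An exchange along alternating paths inserts the most expensive edges of an optimal solution into any of these matchings. The exchange also shifts the statistics, by an amount that depends on the matching. Brouwer's theorem yields a distribution on the family for which the shift is the one we need, and this distribution is simple enough to be found by enumeration.

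Several ingredients are known. Approximating a concave function with $O(\varepsilon^{-1/2})$ linear pieces is classical; see Rote [16]. The reduction of several objectives to one exact objective follows Papadimitriou and Yannakakis [15]; see also [5]. Rounding by cutting alternating paths and merging matchings goes back to Arora, Frieze, and Kaplan [1] and to Chekuri, Vondrák, and Zenklusen [2]. A related conversion is used for robustness at large $k$ in [13]. We need a version that is stable under changes of its input, so we prove its properties in full. The main new step is the fixed point argument.

Section 2 proves the lower bound. Section 3 reduces the number of cardinalities and describes the exact part of the algorithm. Section 4 describes the rounding part, and Section 5 combines the two.

## 2 Lower Bound for the Max-Robust Matching Problem

The *randomized Exponential Time Hypothesis* states that no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $2^{o(N)}$.

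**Theorem 2.1.** *Under the randomized Exponential Time Hypothesis, no algorithm finds a $(1-\varepsilon)\alpha^*$-robust matching with probability at least $2/3$ in time $2^{o(\varepsilon^{-1/2})}\cdot\mathrm{poly}$. This holds even for bipartite graphs of maximum degree two with integer prices of size $O(n)$.*

We reduce from the following problem. By the sparsification lemma [8] and the standard linear-size reduction from 3-SAT [17], the hypothesis excludes a $2^{o(N)}$-time algorithm for it.

> **Problem:** Positive 1-in-3-SAT
>
> **Instance:** Clauses $c=0,\dots,N-1$, each consisting of three distinct unnegated variables.
>
> **Question:** Does some assignment make exactly one variable true in every clause?

Put $W=10^4N$, $W_c=W+5c$, and $L=9N$. Let $\sigma$ be the multiset that consists of $L$ copies of $1.01W$ and, for every clause $c$, one copy of $W_c+\{0,3,3\}$ and two copies of $W_c+\{1,1,4\}$. It has $2L$ members, all in $[W,1.01W]$. Let $\sigma_{\le k}$ be the sum of its $k$ largest members, and define
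$$T=\sigma_{\le2L}+4LW=L\Bigl(6.01W+\frac{5N-1}{2}\Bigr),\qquad\gamma=\frac{T}{100L}<0.07W .$$

The graph is the disjoint union of the following components.

- **(A)** For a variable that occurs in $t\ge1$ clauses, take a cycle made of $t$ blocks of six consecutive edges. The block for clause $c$ has prices $W_c+(0,1,3,1,3,4)$, in this order. The perfect matching that uses the offsets $0,3,3$ in each block represents *true*. The one that uses $1,1,4$ represents *false*.
- **(B)** Take $L$ paths of three edges, each with prices $\frac{1.01W+\gamma}{2},\ 1.01W,\ \frac{1.01W+\gamma}{2}$.
- **(C)** For each member $s$ of $\sigma$, take a path of three edges with prices $W,\ 1.01s,\ W$.

There are $\Theta(N)$ edges. All prices are multiples of $1/400$ of size $O(N)$, so multiplying them by 400 gives integers of size $O(n)$.

Call a matching *canonical* if it consists of a perfect matching of every cycle, the middle edges of (B), and the outer edges of (C). Canonical matchings correspond to assignments, and each has price $T$. For a multiset $S$ of numbers, let $f_t(S)=\sum_{s\in S}\max\{s-t,0\}$. For a matching, $f_t$ is applied to its multiset of prices.

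**Lemma 2.2.** *The following statements hold.*

(a) *$o(k)=1.01\,\sigma_{\le k}$ for $k\le2L$, and $o(n)=1.01\,T$.*

(b) *The maximum of $p(X)+10f_W(X)$ over all matchings is $T+10f_W(\sigma)$, and it is attained exactly by the canonical matchings.*

*Proof.* Consider the additive objective $p+\mu f_W$ with $\mu\in\{0,10\}$. On a cycle, the two perfect matchings have the same value in every block. Any matching has at most three edges in a block, so it exceeds this value by at most $6(1+\mu)\le66$. A matching that is not perfect has at most two edges in some block, where it falls short by at least $W-22>66N$. Since a cycle has at most $N$ blocks, its perfect matchings are its only maximizers.

On a path (C), the outer edges have total value $2W$, and the middle edge has value less than $1.23W$. On a path (B), the outer edges have total value $1.01W+\gamma<1.08W$. The middle edge has value $1.01W$ if $\mu=0$ and $1.11W$ if $\mu=10$. This gives (b), and also $o(n)=T+L\gamma=1.01T$. Finally, the middle edges of (C) are disjoint and are $2L$ most expensive edges of the graph, which gives the rest of (a). □

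**Lemma 2.3.** *The graph has a $(100/101)$-robust matching if and only if the formula has a solution.*

*Proof.* A solution gives a canonical matching $X$ whose prices are $\sigma$ together with $4L$ copies of $W$. For $k\le2L$, Lemma 2.2(a) gives $o(k)=1.01\,p_{\le k}(X)$. Every edge other than the middle edges of (C) has price at most $1.01W$. Hence, for $2L\le k\le6L$,
$$o(k)\le1.01\bigl(\sigma_{\le2L}+(k-2L)W\bigr)=1.01\,p_{\le k}(X).$$
For $k\ge6L$ we have $o(k)\le1.01T=1.01\,p_{\le k}(X)$.

Conversely, let $X$ be $(100/101)$-robust. Then $p(X)\ge T$, and $p_{\le k}(X)\ge\sigma_{\le k}$ for $k\le2L$. Given $t\ge0$, let $k$ be the number of members of $\sigma$ above $t$. Then
$$f_t(X)\ge p_{\le k}(X)-kt\ge\sigma_{\le k}-kt=f_t(\sigma).\tag{1}$$
Taking $t=W$, we see from Lemma 2.2(b) that $X$ is canonical.

Suppose that its assignment makes $a$ variables of clause $c$ true, and let $t\in\{W_c+1,W_c+3\}$. The blocks of earlier clauses contribute nothing to $f_t$. The blocks of later clauses, and the paths, contribute to $f_t(X)$ exactly what the corresponding members of $\sigma$ contribute to $f_t(\sigma)$. Therefore
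$$f_{W_c+1}(X)-f_{W_c+1}(\sigma)=4a+3(3-a)-10=a-1,$$
$$f_{W_c+3}(X)-f_{W_c+3}(\sigma)=(3-a)-2=1-a .$$
Both differences are nonnegative by (1), so $a=1$. □

*Proof of Theorem 2.1.* If the formula has no solution, then every matching $X$ satisfies $101\,p_{\le k}(X)\le100\,o(k)-1/400$ for some $k$. Since $o(k)\le1.01T<10^6N^2$, this gives $\alpha(X)<(1-\varepsilon)\frac{100}{101}$ for $\varepsilon=10^{-11}N^{-2}$. If the formula has a solution, then $\alpha^*\ge\frac{100}{101}$. Robustness can be evaluated in polynomial time, so an algorithm as in the theorem would decide the formula in time $2^{o(N)}$. □

## 3 Checkpoints and Exact Completion

The remaining sections treat the following problem.

> **Problem:** Target
>
> **Instance:** A graph with prices, a number $0<\varepsilon<1$, and rationals $q_1,\dots,q_n\ge0$. It is promised that some matching $Y$ satisfies $p_{\le k}(Y)\ge q_k$ for all $k$.
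>
> **Task:** Find a matching $X$ with $p_{\le k}(X)\ge q_k-\varepsilon\,o(k)$ for all $k$.

We fix such a matching $Y$ for the analysis. All constants hidden in $O(\cdot)$ are absolute, so it suffices to achieve the error $O(\varepsilon)\,o(k)$. We may also assume that $1/\varepsilon$ is a power of two larger than a suitable absolute constant. Set
$$K=\varepsilon^{-8},\qquad m=2^h=\varepsilon^{-6},\qquad\eta=\varepsilon^3,\qquad\Lambda=\bigl(2(h+1)^2/\eta\bigr)^h,$$
and let $K'$ be the least power of two with
$$K'\ge\Lambda mK/\varepsilon^2.\tag{2}$$
Then $\log K'=O(\log^2(1/\varepsilon))$.

Let $q$ be the least nondecreasing concave function on the nonnegative integers with $q(0)=0$ and $q(k)\ge q_k$ for $1\le k\le n$. The function $k\mapsto p_{\le k}(Y)$ has these properties, so $q(k)\le p_{\le k}(Y)\le o(k)$.

**Lemma 3.1.** *In time polynomial in the input length and $K'$, we can compute integers $0=k_0<k_1<\dots<k_r$, called checkpoints, such that:*

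(a) *$k_r$ is the least power of two that is at least $\max\{n,2K'\}$, and every power of two up to $k_r$, including 1, is a checkpoint;*

(b) *for each power of two $a$, the interval $(a,2a]$ contains $O(\varepsilon^{-1/2})$ checkpoints;*

(c) *the linear interpolation $\tilde q$ of $q$ at the checkpoints satisfies $\tilde q(k)\ge(1-\varepsilon)q(k)$ for $k\le k_r$.*

*Proof.* Let $a<k_r$ be a power of two and $b=\lceil\varepsilon^{-1/2}\rceil$. For $a<k\le2a$, the increments $q(k)-q(k-1)$ are nonincreasing and lie in $[0,q(a)/a]$. We can therefore split these indices into $O(b)$ runs of consecutive integers such that, within a run, indices differ by at most $a/b$ and increments by at most $q(a)/(ab)$. Make the last index of each run a checkpoint. At any other index of the run, the interpolation error is at most $(a/b)\cdot q(a)/(ab)\le\varepsilon q(a)\le\varepsilon q(k)$. □

Write $o_j=o(k_j)$, and define $I$ and $J$ by $k_I=K$ and $k_J=K'$. Then $J=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$. In particular,
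$$d:=2(J-I)\le1/\varepsilon.$$

We make the constraints linear by attaching labels to edges. A *labelled edge* is a pair $(e,j)$ with $1\le j\le r$ and $p_e\le2o_j/k_j$. We regard the labelled edges as a multigraph on $V$ and call its matchings *labelled matchings*. They are identified with their incidence vectors. For a vector $x$ indexed by labelled edges, let
$$N_j(x)=\sum_ex_{e,j},\qquad P_j(x)=\sum_ep_ex_{e,j},\qquad u_j(x)=\frac{N_j(x)}{k_j},\qquad v_j(x)=\frac{P_j(x)}{2o_j}.$$
The coefficients of $u_j$ and $v_j$ lie in $[0,1/k_j]$, and $v_j(x)\le u_j(x)$ for $x\ge0$. We write $N_{\le j}$ and $P_{\le j}$ for the sums over labels $1,\dots,j$.

Give the $k$-th most expensive edge of $Y$ the label $j$ with $k_{j-1}<k\le k_j$. This is allowed, because its price is at most $o(k)/k\le2o_j/k_j$. We obtain
$$N_j(Y)\le k_j-k_{j-1},\qquad q(k_j)\le P_{\le j}(Y)\le o_j.\tag{3}$$

A labelled matching $X$ is *δ-accurate at $j$* if $N_{\le j}(X)\le(1+\delta)k_j$ and $P_{\le j}(X)\ge q(k_j)-\delta o_j$.

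**Lemma 3.2.** *If $X$ is δ-accurate at every $j$, then $p_{\le k}(X)\ge q(k)-(4\delta+\varepsilon)o(k)$ for all $k\le n$.*

*Proof.* Keeping the $k_j$ most expensive edges with labels at most $j$ gives
$$p_{\le k_j}(X)\ge P_{\le j}(X)/(1+\delta)\ge q(k_j)-2\delta o_j.$$
For $k_{j-1}<k\le k_j$, concavity of $p_{\le k}(X)$ in $k$ yields $p_{\le k}(X)\ge\tilde q(k)-2\delta o_j$. Now use Lemma 3.1(c) and $o_j\le o(2k)\le2o(k)$. □

We call the labels $j\le I$ the *head*, the labels $I<j\le J$ the *middle*, and the labels $j>J$ the *tail*. Let $s(x)\in\mathbb R^d$ list the values $u_j(x),v_j(x)$ for the middle labels, and let $t(x)$ list them for the tail labels. Put $\|x\|=\|s(x)\|_1+\|t(x)\|_1$.

Let $\beta\in[0,1]$ be the multiple of $\varepsilon$ with $\beta o_J\le P_{\le J}(Y)<(\beta+\varepsilon)o_J$. The algorithm will try every possible value of $\beta$. A vector $x\ge0$ is *δ-good* if, for all $j>J$,
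$$K'+\sum_{J<i\le j}N_i(x)\le(1+\delta)k_j,\qquad\beta o_J+\sum_{J<i\le j}P_i(x)\ge q(k_j)-\delta o_j.$$
These conditions are linear and depend only on $t(x)$. By (3), $Y$ is $\varepsilon$-good.

**Lemma 3.3.** *Let $x$ be δ-good, let $0\le\lambda\le1$, and let $x'\ge0$ satisfy $\|t(x')-(1-\lambda)t(x)\|_1\le\delta'$. Then $x'$ is $(\delta+\lambda+2\delta')$-good.*

*Proof.* Scaling by $1-\lambda$ preserves the first condition. It weakens the second by at most $\lambda q(k_j)\le\lambda o_j$. The remaining perturbation changes the two sums by at most $\delta'k_j$ and $2\delta'o_j$, respectively. □

Mulmuley, Vazirani, and Vazirani [14] find, in randomized polynomial time, a perfect matching with a prescribed number of red edges in a graph with red and blue edges, if one exists. Doubling the graph allows exposed vertices, and subdividing edges expresses weights. This gives the following standard form of their result.

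**Theorem 3.4** ([14]). *Given a multigraph with nonnegative integer edge weights and an integer $w$, a matching of weight exactly $w$ can be found with probability at least $0.99$ if one exists. The time is polynomial in the size of the multigraph, the largest weight, and $w$.*

We use this theorem to complete a given tail.

**Lemma 3.5.** *There is a randomized procedure* Complete *that takes a labelled matching $B$ with only tail labels and returns a list of labelled matchings in time $(K')^{O(J)}\cdot\mathrm{poly}$. Suppose that $\delta\le1$, that $B$ is δ-good, and that some labelled matching $H$ without tail labels satisfies the following:*

(a) *$H$ is δ-accurate at every $j\le J$, and $P_{\le J}(H)\ge(\beta-\delta)o_J$;*

(b) *at most $\delta K'$ vertices are covered by both $H$ and $B$.*

*Then, with probability at least $0.99$, some member of the list is $(6\delta+2\varepsilon)$-accurate at every $j$.*

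*Proof.* Let $p'_e=\lfloor p_eK'/(\varepsilon o_1)\rfloor$, which is at most $K'/\varepsilon$. The *signature* of a labelled matching without tail labels consists of $2J+1$ integers. These are the number of edges and the $p'$-price of each label $j\le J$, and the number of vertices shared with $B$. Signatures are additive over edges.

Put $D=(K')^3$. Give each head or middle edge the weight $D^{2J+1}+z$, where $z$ is the integer whose $2J+1$ digits in base $D$ form the signature of that edge. Apply Theorem 3.4 to these edges for every $w<(2K'+1)D^{2J+1}$. For each matching $H'$ found, list the union of $H'$ with the edges of $B$ that are vertex-disjoint from it. This takes the stated time.

A matching whose weight is in this range has at most $2K'$ edges. Conversely, a matching with at most $2K'$ edges has all signature entries at most $2(K')^2/\varepsilon<D$. So no carries occur, its weight is in the range, and the weight determines the signature.

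Since $|H|\le2K'$, we find an $H'$ with the signature of $H$ with probability at least $0.99$. For $j\le J$, it satisfies $N_{\le j}(H')=N_{\le j}(H)$ and $P_{\le j}(H')\ge P_{\le j}(H)-2\varepsilon o_1$. Hence the listed matching is $(\delta+2\varepsilon)$-accurate at these $j$.

At most $\delta K'$ edges of $B$ are discarded, and each changes $t$ by at most $2/K'$ in the $\ell_1$-norm. The remaining edges are therefore $5\delta$-good by Lemma 3.3. Adding the bounds $N_{\le J}(H')\le(1+\delta)K'$ and $P_{\le J}(H')\ge(\beta-\delta-2\varepsilon)o_J$ to the two goodness conditions proves the claim for $j>J$. □

## 4 Rounding by Stable Merging

We first define the *λ-merge* of two labelled matchings $X$ and $X'$, for $0<\lambda<1$. Every labelled edge has a left copy and a right copy, and we fix a linear order on all copies. Independently for every copy, we mark it as deleted with probability $\lambda$, and we toss a fair coin for it.

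Form the multigraph consisting of the undeleted left copies of $X$ and the undeleted right copies of $X'$. Its components are alternating paths and cycles, possibly of length two. In each component, keep either all left copies or all right copies, according to the coin of its first copy. The edges kept form a labelled matching $U$.

**Lemma 4.1.** *The following statements hold.*

(a) *$\mathbb EU=(1-\lambda)(X+X')/2$.*

(b) *If $a$ is a linear function with coefficients in $[0,1]$, then $\operatorname{Var}a(U)\le(a(X)+a(X'))/\lambda$.*

(c) *If $\tilde U$ is the λ-merge of $Z$ and $Z'$ with the same marks and coins, then*
$$\mathbb E|U\triangle\tilde U|\le\frac2\lambda\bigl(|X\triangle Z|+|X'\triangle Z'|\bigr).$$

*Proof.* Given the marks, each surviving copy is kept with probability $1/2$. This proves (a).

For a copy $f$ coming from $X$ or $X'$, let $C_f$ be the number of copies in its component, with $C_f=0$ if $f$ is deleted. Walking from $f$ in both directions shows that
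$$\mathbb EC_f\le1+2\sum_{i\ge1}(1-\lambda)^i\le2/\lambda.$$

For (b), condition on the marks. Different components use different coins, so the conditional variance is at most
$$\frac14\sum_Ca(C)^2\le\frac14\sum_Ca(C)|C|=\frac14\sum_fa_fC_f,$$
where $C$ ranges over the components. Its expectation is at most $(a(X)+a(X'))/(2\lambda)$. The conditional mean is half the sum of $a_f$ over the surviving copies, and has variance at most $\lambda(a(X)+a(X'))/4$. The law of total variance gives (b).

For (c), pass from $(X,X')$ to $(X\cap Z,X'\cap Z')$, and then to $(Z,Z')$, one edge at a time. Every intermediate pair consists of labelled matchings. Removing a copy $f$ affects only the decisions in its own component, so it changes the output in at most $C_f$ edges. Insertion is the reverse of removal, and the triangle inequality completes the proof. □

The procedure Merge takes $2^\ell$ labelled matchings and places them at the leaves of a complete binary tree. A node at depth $i<\ell$ computes the $\lambda_i$-merge of its two children with fresh randomness, where
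$$\lambda_i=\frac{\eta}{(i+1)(i+2)}.$$
The output is the matching at the root. Let $\theta=\prod_{i<\ell}(1-\lambda_i)$, so that $1-\eta\le\theta\le1$.

**Lemma 4.2.** *Let $\bar X$ be the output of* Merge *on labelled matchings $X^1,\dots,X^{2^\ell}$ without head labels, and let $\bar x$ be their average.*

(a) *If $u_j(\bar x)\le7/\varepsilon$ for all $j$, then $\mathbb E\|\bar X-\theta\bar x\|\le\varepsilon/2$.*

(b) *If $\ell=h$, and $\bar Z$ is the output on $Z^1,\dots,Z^m$ with the same randomness, then $\mathbb E|\bar X\triangle\bar Z|\le\Lambda\sum_i|X^i\triangle Z^i|$.*

*Proof.* Let $a$ be linear with coefficients in $[0,1]$, and let $S_i$ be the average of $a$ over the matchings at depth $i$. Condition on the matchings at depth $i+1$. By Lemma 4.1, $S_i$ then has mean $(1-\lambda_i)S_{i+1}$ and variance at most $4^{-i}2^{i+1}S_{i+1}/\lambda_i$. Consequently $\mathbb Ea(\bar X)=\theta a(\bar x)$, and
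$$\operatorname{Var}a(\bar X)\le\frac{2a(\bar x)}{\eta}\sum_{i\ge0}\frac{(i+1)(i+2)}{2^i}=\frac{32\,a(\bar x)}{\eta}.$$

Apply this to $a=k_ju_j$ and $a=k_jv_j$. Both $u_j(\bar X)$ and $v_j(\bar X)$ have standard deviation at most $15\,\varepsilon^{-2}k_j^{-1/2}$. By Lemma 3.1(b),
$$\sum_{j>I}k_j^{-1/2}=O(\varepsilon^{-1/2}K^{-1/2})=O(\varepsilon^{7/2}).$$
Thus the expectation in (a) is $O(\varepsilon^{3/2})$, which is at most $\varepsilon/2$.

Part (b) follows by applying Lemma 4.1(c) at each depth, since $\prod_{i<h}(2/\lambda_i)\le\Lambda$. □

We now build the family of matchings announced in the introduction. Let $\mathcal P$ be the polytope of all $x$ such that

- $x$ is a convex combination of labelled matchings without head labels,
- $x$ is $4\varepsilon$-good, and
- $u_j(x)\le5/\varepsilon$ for all $j$.

Its image $s(\mathcal P)$ lies in the cube $Q=[0,5/\varepsilon]^d$. Let $\Gamma=Q\cap\varepsilon^2\mathbb Z^d$. A point $g\in\Gamma$ is *active* if $\|s(x)-g\|_\infty\le\varepsilon^2$ for some $x\in\mathcal P$.

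**Lemma 4.3.** *In time $\varepsilon^{-O(d)}\cdot\mathrm{poly}$ we can compute labelled matchings $X_g$ without head labels, one for each $g\in\Gamma$, such that the following holds with probability at least $0.99$. For every active $g$, the matching $X_g$ is $9\varepsilon$-good and satisfies*
$$\|s(X_g)-g\|_1\le8\varepsilon,\qquad u_j(X_g)\le6/\varepsilon\ \text{ for all }j.$$

*Proof.* Linear optimization over the matching polytope takes polynomial time [3]. By the ellipsoid method [6], we can therefore test whether $g$ is active. If it is, we can also find a witness $x\in\mathcal P$ and write it as a convex combination of polynomially many labelled matchings without head labels.

Round the coefficients down to multiples of $2^{-\ell}$, and give the remainder to the empty matching. Every labelled matching $X$ has $\|X\|\le2n$. So, for some $2^\ell$ polynomial in $n$ and $1/\varepsilon$, we obtain an average $\bar x\le x$ of $2^\ell$ matchings with $\|\bar x-x\|\le\varepsilon$.

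By Lemma 4.2(a) and Markov's inequality, Merge returns an $X$ with $\|X-\theta\bar x\|\le\varepsilon$ with probability at least $1/2$. We test this condition and try up to $\lceil\log_2(100|\Gamma|)\rceil$ times. Let $X_g$ be a successful output. If there is none, or if $g$ is not active, put $X_g=\emptyset$.

A successful output satisfies $\|X_g-\theta x\|\le2\varepsilon$. This gives the bound on $u_j$ and, by Lemma 3.3, the goodness. Finally,
$$\|s(X_g)-g\|_1\le2\varepsilon+\eta d\cdot\frac5\varepsilon+d\varepsilon^2\le8\varepsilon.\qquad\square$$

For $c\in Q$, define a random point $g(c)\in\Gamma$ by rounding each coordinate of $c$ independently to an adjacent multiple of $\varepsilon^2$, so that $\mathbb Eg(c)=c$. We will use two immediate facts:

- If $c\in s(\mathcal P)$, then $g(c)$ is always active.
- The total variation distance between $g(c)$ and $g(c')$ is at most $\|c-c'\|_1/\varepsilon^2$. In particular, the distribution of $g(c)$ depends continuously on $c$.

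## 5 Subexponential Approximation Scheme

The scheme is as follows.

> **Approximation scheme for Target:** Combine
>
> **Step 1 (Checkpoints).** Compute $q$, the checkpoints, and the labelled edges. Perform Steps 2 and 3 for each $\beta\in\{0,\varepsilon,2\varepsilon,\dots,1\}$.
>
> **Step 2 (Family).** Compute the matchings $X_g$, $g\in\Gamma$, by Lemma 4.3.
>
> **Step 3 (Completion).** For each $c\in Q\cap\varepsilon^{10}\mathbb Z^d$, draw $m$ independent copies $g_1,\dots,g_m$ of $g(c)$. Let $\bar X=\mathrm{Merge}(X_{g_1},\dots,X_{g_m})$, let $B$ be the set of tail edges of $\bar X$, and run Complete on $B$.
>
> **Step 4 (Selection).** Among the listed matchings and the empty matching, return an $X$ that minimizes $\max_{1\le k\le n}\bigl(q(k)-p_{\le k}(X)\bigr)/o(k)$.

**Theorem 5.1.** *Problem* Target *can be solved with probability at least $2/3$ in time $2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}\cdot\mathrm{poly}$. The same time bound holds, and some matching is returned, even if the promise fails.*

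Our main result is a consequence.

**Theorem 5.2.** *There is a randomized algorithm that, given any graph with positive edge prices and $0<\varepsilon<1$, returns a $(1-\varepsilon)\alpha^*$-robust matching with probability at least $2/3$ in time $2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}\cdot\mathrm{poly}$.*

*Proof.* For each multiple $\alpha$ of $\varepsilon/4$ in $[0,1]$, apply Theorem 5.1 with $q_k=\alpha\,o(k)$ and error parameter $\varepsilon/4$. Return the most robust output. The promise holds for the largest such $\alpha$ with $\alpha\le\alpha^*$. Hence, with probability at least $2/3$, the result has robustness at least $\alpha^*-\varepsilon/2$. This is at least $(1-\varepsilon)\alpha^*$, because $\alpha^*\ge1/\sqrt2$ by [7]. □

The same proof applies when robustness is required only for a given set of cardinalities in $\{1,\dots,n\}$: put $q_k=0$ for the other $k$.

We turn to Theorem 5.1, beginning with the running time.

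**Lemma 5.3.** *Scheme* Combine *runs in time $2^{O(\varepsilon^{-1/2}\log^4(1/\varepsilon))}\cdot\mathrm{poly}$.*

*Proof.* Both grids have $\varepsilon^{-O(d)}$ points, and each call to Complete takes time $(K')^{O(J)}\cdot\mathrm{poly}$. We have $d\le2J=O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$ and $\log K'=O(\log^2(1/\varepsilon))$. □

For correctness, consider the iteration with the right value of $\beta$. Fix an outcome of Step 2 for which the conclusion of Lemma 4.3 holds.

We define a random exchange with $Y$, which is used only in the analysis. Let $A$ be the set of head edges of $Y$, so that $|A|\le K$. Obtain $Y'$ from $Y\setminus A$ by deleting each edge independently with probability $\varepsilon$.

Given a labelled matching $X$ without head labels, form the multigraph with one copy of $X$ and one copy of $A\cup Y'$. Let $C$ consist of the edges outside $A$ in the components that contain an edge of $A$. Swapping these edges gives
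$$Z(X)=(X\setminus C)\cup(Y'\cap C),\qquad R(X)=(X\cap C)\cup(Y'\setminus C).$$
Both are labelled matchings without head labels, and $Z(X)$ is vertex-disjoint from $A$. As vectors, they satisfy
$$Z(X)+R(X)=X+Y'.\tag{4}$$

**Lemma 5.4.** *For every labelled matching $X$ without head labels, we have $\mathbb E|Z(X)\triangle X|\le4K/\varepsilon$ and $\mathbb ER(X)\in\mathcal P$.*

*Proof.* From each endpoint of an edge of $A$, follow the path that alternates between $X$ and $Y\setminus A$. Stop at the first deleted edge or at the end of the path. These at most $2K$ walks cover $C$, and each has expected length at most $2/\varepsilon$. Thus $\mathbb E|C|\le4K/\varepsilon$. Both $|Z(X)\triangle X|$ and $|R(X)\triangle Y'|$ are at most $|C|$, which proves the first claim.

For $j>I$ we have $k_j\ge K$ and $u_j(Y)\le1$, so $u_j(\mathbb ER(X))\le1+4/\varepsilon\le5/\varepsilon$. Moreover, by (2),
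$$\|t(\mathbb ER(X))-(1-\varepsilon)t(Y)\|_1\le\frac2{K'}\cdot\frac{4K}{\varepsilon}\le\varepsilon.$$
Since $Y$ is $\varepsilon$-good, Lemma 3.3 shows that $\mathbb ER(X)$ is $4\varepsilon$-good. □

By (4), $Z(X)$ has the middle statistics of $Y'$ exactly when $X$ and $R(X)$ have equal middle statistics. The next lemma arranges this in expectation, up to a small error.

**Lemma 5.5.** *There is a point $c^*\in s(\mathcal P)$ such that, with $g(c^*)$ and $Y'$ independent,*
$$\bigl\|\mathbb E\,s\bigl(Z(X_{g(c^*)})\bigr)-(1-\varepsilon)s(Y)\bigr\|_1\le8\varepsilon.$$

*Proof.* The set $s(\mathcal P)$ is compact and convex, and it is nonempty by Lemma 5.4. Define on it the map
$$\Psi(c)=\sum_{g\in\Gamma}\Pr[g(c)=g]\;s\bigl(\mathbb ER(X_g)\bigr).$$
This map is continuous, and by Lemma 5.4 its values lie in $s(\mathcal P)$. By Brouwer's fixed point theorem, $\Psi(c^*)=c^*$ for some $c^*$.

Take expectations in (4), and use $\Psi(c^*)=c^*=\mathbb Eg(c^*)$. This gives
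$$\mathbb E\,s\bigl(Z(X_{g(c^*)})\bigr)-(1-\varepsilon)s(Y)=\mathbb E\,s(X_{g(c^*)})-c^*=\mathbb E\bigl[s(X_{g(c^*)})-g(c^*)\bigr].$$
The point $g(c^*)$ is always active, so Lemma 4.3 bounds the norm of the right-hand side by $8\varepsilon$. □

It remains to pass from this distribution to a single matching. This is where the stability of Merge is needed.

**Lemma 5.6.** *If Step 3 is performed with $c=c^*$, then with probability at least $0.9$ the matching $B$ satisfies the hypotheses of Lemma 3.5 with $\delta=O(\varepsilon)$.*

*Proof.* Write $X^i=X_{g_i}$. Let $Z^i=Z(X^i)$, using an independent copy of $Y'$ for each $i$. Let $\bar Z=\mathrm{Merge}(Z^1,\dots,Z^m)$, computed with the same marks and coins as $\bar X$. Denote the averages of the $X^i$ and of the $Z^i$ by $\bar x$ and $\bar z$. We estimate three errors.

First, $\bar x$ is $9\varepsilon$-good, and $u_j(\bar x)\le6/\varepsilon$ for all $j$. Lemma 4.2(a) gives
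$$\mathbb E\|\bar X-\theta\bar x\|\le\varepsilon/2.\tag{5}$$

Second, Lemmas 4.2(b) and 5.4, together with (2), give
$$\mathbb E|\bar X\triangle\bar Z|\le\Lambda m\cdot4K/\varepsilon\le4\varepsilon K'.\tag{6}$$

Third, (4) implies $u_j(Z^i)\le6/\varepsilon+1\le7/\varepsilon$ for all $j$. The vectors $s(Z^i)$ are therefore independent and identically distributed in $[0,7/\varepsilon]^d$, and
$$\mathbb E\|s(\bar z)-\mathbb Es(Z^1)\|_1\le\frac{7d}{\varepsilon\sqrt m}\le7\varepsilon.$$
We also have $(1-\theta)\|s(\bar z)\|_1\le7\eta d/\varepsilon\le7\varepsilon$. Combining these bounds with Lemmas 4.2(a) and 5.5 yields
$$\mathbb E\|s(\bar Z)-(1-\varepsilon)s(Y)\|_1\le23\varepsilon.\tag{7}$$

By Markov's inequality, with probability at least $0.9$ none of the quantities in (5), (6), and (7) exceeds 30 times the stated bound. Assume that this is the case. Then $B$ is $O(\varepsilon)$-good by (5) and Lemma 3.3.

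Every edge of $\bar Z$ belongs to some $Z^i$, so $A\cup\bar Z$ is a labelled matching. Let $H$ consist of $A$ and the middle edges of $\bar Z$. It agrees with $Y$ on the head. Hence (7) implies, for every $j\le J$,
$$N_{\le j}(H)\le N_{\le j}(Y)+O(\varepsilon)k_j,\qquad P_{\le j}(H)\ge(1-\varepsilon)P_{\le j}(Y)-O(\varepsilon)o_j.$$
Together with (3) and the choice of $\beta$, this gives condition (a) of Lemma 3.5.

An edge of $B$ that lies in $\bar Z$ is a tail edge of the matching $A\cup\bar Z$, so it is vertex-disjoint from $H$. Thus at most $2|\bar X\setminus\bar Z|$ vertices are covered by both $H$ and $B$. By (6) this number is $O(\varepsilon)K'$, which gives condition (b). □

*Proof of Theorem 5.1.* Lemma 5.3 gives the running time, and it does not use the promise.

Suppose that the promise holds. For the right value of $\beta$, Step 2 succeeds with probability at least $0.99$. Step 3 then tries a point $c$ with $\|c-c^*\|_\infty\le\varepsilon^{10}$. The distributions of $(g_1,\dots,g_m)$ under $c$ and under $c^*$ have total variation distance at most $md\,\varepsilon^{10}/\varepsilon^2\le\varepsilon\le0.01$. So the conclusion of Lemma 5.6 holds for $c$ with probability at least $0.89$. In that case, with probability at least $0.99$, Complete lists a matching that is $O(\varepsilon)$-accurate at every $j$.

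Altogether, this happens with probability more than $2/3$. By Lemma 3.2 and the choice in Step 4, the output then satisfies $p_{\le k}(X)\ge q_k-O(\varepsilon)\,o(k)$ for all $k$. Rescaling $\varepsilon$ by an absolute constant completes the proof. □
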